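\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[letterpaper,margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,array,float}
\usepackage[algo2e,ruled]{algorithm2e}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{A Short Proof for Average-Reward Policy Identification\\from One Trajectory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent that learns from one trajectory has to travel to every state it
wants to study. \citet{wang} showed that such an agent can still identify a
near-optimal average-reward policy at the generative-model rate, up to a
startup cost and a term of order $1/\epsilon$. We give a short,
self-contained proof of the full guarantee, using a simpler learner.
The learner repeats one exploration routine from a home state. The first
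half of the repetitions fixes a sample size for each state--action pair, and
by symmetry the second half supplies that many fresh samples. No collection
controller or flow analysis is needed. Exploration and stopping both use
monotone updates on a finite grid, and their concentration bounds follow from
Markov's inequality.
\end{abstract}
\noindent{\small\textbf{Keywords:} average-reward MDPs, policy
identification, sample complexity, exchangeability}

\section{Introduction}
A learner in an unknown Markov decision process (MDP) should eventually stop
and name a good policy. With a generative model it may sample any of the $SA$
state--action pairs at will. On a continuing trajectory it may sample only
where it stands, and reaching a given state can take as long as the diameter
$D$. \citet{tdk} asked whether the generative rate $SAD/\epsilon^2$ survives
this restriction.

\citet[Theorem~1]{wang} proved that it does once a startup cost is paid, with
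a bound that also adapts to the transition supports and the optimal bias
span. That proof, the only one we know, combines a discounted controller with
nested restarts, a linear-programming analysis of trajectory flows, a quota
collector, and separate analyses of two quantile Bellman operators. We obtain
the same guarantee from three short lemmas and use no result of that paper.

\paragraph{Our approach.}
The estimator needs sample sizes that are fixed before its samples are drawn,
whereas exploration produces counts that depend on the samples. We resolve
this by repetition. Explore $2L$ times from the same state, with $L$
logarithmic, and request for each pair the \emph{smallest} of its first $L$
counts. The reciprocal of this minimum is at most the sum of the reciprocals,
so the request inherits the coverage of the runs up to a factor $L$. By
symmetry, one of the last $L$ runs meets the request except with probability
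$2^{-L}$.

The other two steps handle variances through the polynomial $\psi(x)=x-x^2$.
The explorer raises a potential one grid step at a time, and one telescoping
sum bounds its running time. The stopping rule solves two monotone systems of
inequalities on a grid. Their greatest solutions satisfy an exact
leave-one-out identity, which makes the rule sound. One explicit formula
solves both systems, which makes it stop.

\paragraph{Related work.}
Our plan follows \citet{wang}: an inverse-count pilot, fresh samples, a
two-sided certificate and a search over budgets. We also take from that paper
the use of a potential to express coverage, and the idea of giving each pair
two estimators, one charged by its support and one evaluated at values fixed
before each transition. Stopping without knowledge of the span is due to
\citet{zc} in the generative model, where \citet{zcbracket} have since found
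the minimax rate up to constants for a given span bound. Online sample
collection is studied by \citet{gosprl}.

The individual tools have precedents. The explorer resembles learning
real-time search \citep{korf} and delayed Q-learning \citep{strehl}. The use
of $\psi$ follows \citet{catoni}, and our uniform concentration bound is the
method of types \citep{csiszar}. Bonuses of order $1/n$ appear in
\citet{menard} and \citet{leeoh}; the latter also absorb variance through a
quadratic correction of the optimal value. Leaving out one state is due to
\citet{aky}, and our grid solver is a lifting procedure of the kind used for
mean-payoff games \citep{brim}. The symmetry argument is the classical one
behind rank tests. Our contribution is to use it in place of a collector and
to fit these tools into a short proof.

Sections~\ref{sec:setting}--\ref{sec:algorithm} give the model, the theorem
and the learner. Section~\ref{sec:overview} states the three lemmas, and the
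appendices prove everything.

\section{Setting}\label{sec:setting}
The MDP has $S\ge2$ states and $A\ge1$ actions. Each of its $K=SA$
\emph{rows} $i=(s,a)$ has a source $s(i)=s$, a known reward $r_i\in[0,1]$,
and an unknown successor law $P_i$ with support size $d_i$. We assume a
finite diameter $D$: this is the least number such that, for any two states,
some policy leads from the first to the second in expected time at most $D$.
The rewards, the accuracy $\epsilon\in(0,1]$ and the confidence
$\delta\in(0,1)$ are rational, with total encoding length $L_{\rm in}$. The
learner controls one trajectory from an arbitrary initial state and cannot
reset it.

For a function $v$ on states, $P_iv$ is its mean under $P_i$, and
\[
 \Delta_iv=v-v(s(i))
\]
is its increment from the source of row $i$, again a function on states.
Scalar maps act on functions pointwise.

Let $g^\pi(s)$ be the long-run average reward of a stationary policy $\pi$
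started at $s$. The optimal gain $g^*\in[0,1]$ and an optimal bias $h^*$
satisfy
\begin{equation}\label{eq:bellman}
 \max_{i:\,s(i)=s}\{r_i+P_i\Delta_ih^*\}=g^*\qquad\text{for every state }s.
\end{equation}
Put $B_*=\max h^*-\min h^*$. A policy is \emph{$\epsilon$-optimal} if
$g^\pi(s)\ge g^*-\epsilon$ for every $s$.

\section{Main Results}\label{sec:results}
\subsection{Upper Bound}
\begin{theorem}[Identification without resets]\label{thm:main}
Let
\[
 \Lambda=D\sum_i\min\{d_i,D\}+\frac{SA(B_*+1)}{\epsilon^2}+\frac{SAD}{\epsilon}.
\]
Algorithm~\ref{alg:main} is given only the states, the actions, $r$,
$\epsilon$ and $\delta$. With probability at least $1-\delta$, it stops within
$T_*=O(\Lambda\log^6(\Lambda/\delta))$ interactions and returns an
$\epsilon$-optimal deterministic stationary policy. On the same event it uses
$T_*\,\mathrm{poly}(S,A,L_{\rm in},\log T_*)$ bit operations.
\end{theorem}

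This is the guarantee of \citet[Theorem~1]{wang}, with the same model, inputs,
output, interaction bound up to logarithms, and form of bit complexity. That
theorem is phrased for the learner constructed there. We establish the
guarantee with our own learner and do not reanalyze the original one.

\subsection{Comparison with the Earlier Proof}
Table~\ref{tab:comparison} shows what replaces each part of the earlier
argument.

\begin{table}[H]\centering\small
\caption{The two proofs. Labels in parentheses refer to the appendices of \citet{wang}.}
\label{tab:comparison}
\begin{tabular}{@{}l>{\raggedright\arraybackslash}p{.43\linewidth}>{\raggedright\arraybackslash}p{.33\linewidth}@{}}
\toprule Task & Earlier proof & This proof\\\midrule
Exploration & Confidence polytopes, sliding empirical-variance windows, scale and gain restarts (C.1--C.2)
 & Two threshold tests and one telescoping sum\\\addlinespace
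Collection & Flow duality, a union over polytope vertices, a quota controller (C.3--C.4)
 & Repetition and symmetry\\\addlinespace
Soundness & Quantile operators, two-parameter nets, residual corrections (C.5--C.6)
 & An exact identity on a grid\\\addlinespace
Stopping & Stopped occupations for the lower endpoint, a span bootstrap for the upper (C.6--C.7)
 & One explicit solution for both endpoints\\
\bottomrule
\end{tabular}
\end{table}

\section{Algorithm}\label{sec:algorithm}
We decrease $\epsilon$ by a factor less than two so that $1/\epsilon$ is a
power of two. The learner makes a sequence of \emph{attempts}. An attempt is
specified by three powers of two: a cap $T\ge2$, a guess $H$ for the diameter,
and a guess $B$ for the span. It uses
\begin{equation}\label{eq:parameters}
 L=16\Bigl\lceil\log_2\frac{KT}{\delta}\Bigr\rceil,\quad
 \theta=\frac1{64H},\quad
 \lambda=\frac{\epsilon}{128B},\quad
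 \zeta=\frac{\lambda\epsilon}{32},\quad
 M=\frac{16L^2}{\zeta}=\frac{2^{16}L^2B}{\epsilon^2}.
\end{equation}
Throughout, $\psi(x)=x-x^2$.

\subsection{Exploration}\label{sec:exploration}
A \emph{run} starts with empty memory. It keeps a potential $v$ on states,
initially zero. For each row $i$ it keeps the $n_i$ successors seen so far,
the number $k_i$ of distinct states among them, and an account $W_i$,
initially zero. The current \emph{score} of a successor $y$ is
\[
 X_i(y)=\psi(\Delta_iv(y))+\theta(1-b_i),\qquad
 b_i=\Bigl\lfloor\frac{M}{n_i+1}\Bigr\rfloor .
\]
Row $i$ is currently \emph{settled} if $W_i>L$, or if the current scores of
its $n_i$ stored successors sum to more than $k_iL$. In particular, an
unplayed row is not settled. The run repeats the following step at the
current state $s$.
\begin{itemize}
\item If all rows at $s$ are settled, \emph{raise} $v(s)$ by $\theta$ and set
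their accounts to zero.
\item Otherwise play the first unsettled row $i$ at $s$ and move to its
successor $y$. Add $X_i(y)$ to $W_i$, and then store $y$.
\end{itemize}
The run ends as soon as a coordinate of $v$ reaches $1/16=4H\theta$ or $T$
transitions have been made.

\subsection{Sampling Allocation and Collection}\label{sec:tours}
The state at which an attempt begins is its \emph{home}. A \emph{tour}
consists of an outward run followed by a return run. The return run is an
ordinary run, cut off as soon as the trajectory is at home.

An attempt makes $2L$ tours, so it costs at most $4LT$ interactions. Let
$n_i^\ell$ be the final count of row $i$ in the outward run of tour $\ell$,
and set
\[
 q_i=\min_{1\le\ell\le L}n_i^\ell .
\]
The attempt is \emph{supplied} if, for each $i$, we have $q_i\ge1$ and the
last $L$ tours play row $i$ at least $q_i$ times. In that case
$\widehat P_i$ is the empirical law of the first $q_i$ successors of row $i$
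in those tours.

\subsection{Stopping Rule}\label{sec:stopping}
Let $\mathcal V=\zeta\mathbb Z\cap[0,1/16]$ and
$\Gamma=\frac\epsilon2\mathbb Z\cap[-1,1]$. Given an offset $\rho_i$, row $i$
\emph{passes} at $v\in\mathcal V^S$ if
\begin{equation}\label{eq:pass}
 \widehat P_i\,\psi(\Delta_iv)+\lambda\rho_i\ge L/q_i .
\end{equation}
Each $g\in\Gamma$ defines two systems in the unknown $v\in\mathcal V^S$, with
one requirement per state.
\begin{center}
\begin{tabular}{@{}lll@{}}
\toprule System & Offset $\rho_i$ & Requirement at state $s$\\\midrule
Lower & $r_i-g$ & some row at $s$ passes\\
Upper & $g+\epsilon-r_i$ & every row at $s$ passes\\\bottomrule
\end{tabular}
\end{center}
Since $\psi$ increases on $[-1/16,1/16]$, both systems are monotone:
\begin{equation}\label{eq:monotone}
 \text{if $v\le v'$ and $v(s)=v'(s)$, a row at $s$ that passes at $v$ also passes at $v'$.}
\end{equation}
So a requirement met by two vectors is met by their pointwise maximum, and a
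solvable system has a greatest solution. The test \emph{accepts} if both
systems are solvable for some $g$. It then takes the largest such $g$ and lets
$\widehat\pi$ choose, at each state, the first row that passes at the greatest
solution of the lower system.

\medskip
\begin{algorithm2e}[H]
\caption{Policy identification by repeated tours}\label{alg:main}
\DontPrintSemicolon
\For{stage $j=1,2,\ldots$, with $T=2^j$}{
 \For{$(H,B)\in\{1,2,4,\ldots,T\}^2$ such that $M\le T$}{
  Make $2L$ tours, with the current state as home\;
  \textbf{if} the attempt is supplied and the test accepts, \textbf{return} $\widehat\pi$\;
 }
}
\end{algorithm2e}

\section{Proof Overview}\label{sec:overview}
Fix an attempt and condition on everything before it. For the analysis, put
\[
 \eta=\frac{\delta}{(KT)^6},\qquad N=\sum_i\min\{d_i,H\},\qquad
 R=2KML+1280L^2HN .
\]

\subsection{Interaction Bound}
\begin{lemma}[One run]\label{lem:run}
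Suppose $H\ge D$ and $T>R$. From any initial state, with probability at least
$1-4\eta/L$, a run plays every row and there is $z\in[0,8H]^S$ such that its
final counts satisfy
\[
 M/n_i\le6+P_i\Delta_iz\qquad\text{for all }i.
\]
\end{lemma}
The two ways of settling a row limit the interactions charged to it to
$\widetilde O(M+H^2)$ and $\widetilde O(M+Hd_i)$, respectively. The analysis
uses the smaller charge for each row.

Call $q$ \emph{covering} if it is positive and some $z\in[0,H\zeta]^S$
satisfies
\begin{equation}\label{eq:cover}
 2L/q_i\le\zeta+P_i\Delta_iz\qquad\text{for all }i.
\end{equation}

\begin{lemma}[Repeated tours]\label{lem:tours}
Suppose $H\ge D$ and $T>R$. With probability at least $1-17\eta$, the attempt
is supplied and $q$ is covering.
\end{lemma}

\subsection{Nonuniform Estimation}
\begin{lemma}[The test]\label{lem:test}
Condition also on the first $L$ tours.
\begin{enumerate}
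\item[(a)] Whatever the guesses are, the probability that the attempt returns
a policy that is not $\epsilon$-optimal is at most $\eta$.
\item[(b)] If $q$ is covering and $B\ge\max\{B_*,\epsilon H\}$, the
probability that the attempt is supplied but the test does not accept is at
most $\eta$.
\end{enumerate}
\end{lemma}
The solutions in part (b) are roundings of $w+4w^2$, where $w$ is
$z\pm\lambda h^*$ shifted to be nonnegative. The bias pays for the offset in
\eqref{eq:pass}, the potential $z$ pays for the threshold $L/q_i$, and the
square pays for the concavity of $\psi$.

The lemmas apply together when $H\asymp D$ and $B\asymp1+B_*+\epsilon D$. Then
$HN$ gives the first term of $\Lambda$, and $KM=\widetilde O(KB/\epsilon^2)$
gives the other two. Attempts with wrong guesses are harmless by part (a).
Appendix~\ref{app:main} adds up the costs and failure probabilities.

\section{Discussion and Conclusion}
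A routine that explores well can also serve as its own collector, because
independent repetitions reach the minimum of its earlier counts. This argument
uses only that the routine can get home and that coverage inequalities can be
added. It may therefore help elsewhere when an estimator needs fixed sample
sizes.

The minimax comparisons of \citet{wang} follow from Theorem~\ref{thm:main} and
the lower bound in that paper, which we do not revisit. We do not know whether
the startup term can be reduced to $SAD$ for unrestricted support.

\appendix
\numberwithin{theorem}{section}
\numberwithin{equation}{section}

\section{Additional Preliminaries}\label{app:preliminaries}
The choice of $L$ gives $1+\log_2T\le L$ and, since $L\le2^{L/2}$,
\[
 L(KT)^22^{-L}\le\eta .
\]
On $[-1/2,1/2]$ the map $\psi$ is increasing and $2$-Lipschitz, and
\begin{equation}\label{eq:exp}
 e^{\psi(x)}\le1+x,\qquad e^{-x}\le1-\psi(x).
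\end{equation}
Write $\psi_2=\psi\circ\psi$ and $\psi_3=\psi\circ\psi_2$. If $|x|\le1/16$,
then $|\psi(x)|$ and $|\psi_2(x)|$ are at most $\frac65|x|$, so
\begin{equation}\label{eq:iterates}
 \psi_2(x)\ge x-3x^2,\qquad \psi_3(x)\ge x-4x^2 .
\end{equation}
We use the standard stream representation: from any stopping time on, the
trajectory may be generated by giving each row an independent i.i.d.\ stream
of successors and reading the next entry whenever the row is played.

\begin{lemma}[Concentration]\label{lem:conc}
All functions below map states to $[-1/2,1/2]$.
\begin{enumerate}
\item[(a)] Let $Y_1,\ldots,Y_n$ be random states. Suppose that, given the
past, $Y_t$ has law $p_t$ and the function $f_t$ is determined. Then each of
the following fails with probability at most $e^{-L}$:
\[
 \sum_t\psi(f_t(Y_t))\le\sum_tp_tf_t+L,\qquad
 \sum_tp_t\psi(f_t)\le\sum_tf_t(Y_t)+L .
\]
\item[(b)] Let $\widehat p_n$ be the empirical law of the first $n$ entries of
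an i.i.d.\ stream with law $p$, and let $k(n)$ be its support size. Except with
probability $2STe^{-L}$, for all $1\le n\le T$ and all $f$,
\[
 \widehat p_n\psi(f)\le pf+k(n)L/n,\qquad
 p\,\psi(f)\le\widehat p_nf+k(n)L/n .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By \eqref{eq:exp} and $1+x\le e^x$, both $e^{\psi(f_t(Y_t))-p_tf_t}$ and
$e^{p_t\psi(f_t)-f_t(Y_t)}$ have conditional mean at most one. Apply Markov's
inequality to their products over $t$.

(b) Whether an inequality fails for some $f$ depends only on the histogram of
the $n$ samples. Fix a failing histogram with $k$ nonzero entries, and fix one
$f$ that witnesses the failure. Part (a), for this $f$ and with $kL$ in place
of $L$, shows that the histogram occurs with probability at most $e^{-kL}$. At
most $(ST)^k$ histograms have $k$ nonzero entries and total at most $T$. We may
assume $STe^{-L}\le1/2$, and then $\sum_{k\ge1}(STe^{-L})^k\le2STe^{-L}$.
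\end{proof}

\section{Proofs of the Upper Bound}\label{app:proofs}
\subsection{Exploration: Proof of Lemma~\ref{lem:run}}
Suppose the run makes $m\le T$ transitions. Transition $t\in\{0,\ldots,m-1\}$
plays row $i_t$ and goes from $s_t$ to $s_{t+1}$. Let $v_t$ and $\beta_t$ be
the values of $v$ and $\theta(1-b_{i_t})$ just before it, and put
\[
 x_t=v_t(s_{t+1})-v_t(s_t),\qquad \alpha_t=1-8v_t(s_t)\in[1/2,1].
\]
The score added to the account is $\psi(x_t)+\beta_t\le1$. Call row $i$
\emph{sparse} if $d_i\le H$, and \emph{dense} otherwise. We work on the event
that the following bounds hold, where $f_t=0$ for $t\ge m$.
\begin{enumerate}
\item[(E1)] The first inequality of Lemma~\ref{lem:conc}(a) for
$f_t=\mathbf1\{i_t=i\}\Delta_iv_t$, for each row $i$ and each interval of times
in $\{0,\ldots,T-1\}$.
\item[(E2)] Lemma~\ref{lem:conc}(b) for the stream of each row.
\item[(E3)] The first inequality of Lemma~\ref{lem:conc}(a), over all $t<T$,
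for $f_t=\mathbf1\{i_t\text{ sparse}\}\,\alpha_t\psi_2(\Delta_{i_t}v_t)$.
\end{enumerate}
The failure probability is at most $(KT^2+2KST+1)e^{-L}\le4\eta/L$.

\paragraph{The run ends before its cap.}
We bound $\Sigma=\sum_{t<m}\alpha_t(x_t-4x_t^2+\beta_t)$ from both sides. Let
$\Phi_t=v_t-4v_t^2$. Each coordinate of $\Phi_t$ starts at zero, never
decreases, and stays below $1/16$. Also
\[
 \alpha_t(x_t-4x_t^2)\ge\alpha_tx_t-4x_t^2=\Phi_t(s_{t+1})-\Phi_t(s_t).
\]
The right sides sum to
$\Phi_{m-1}(s_m)-\sum_{0<t<m}(\Phi_t-\Phi_{t-1})(s_t)\ge-S$. The values of
$b_i$ at the plays of one row sum to at most $M(1+\ln T)\le ML$. Hence
\begin{equation}\label{eq:sigma-lower}
 \Sigma\ge\theta m/2-\theta KML-S .
\end{equation}

For the upper bound, first take a dense row $i$. Group its plays by the value
of $v(s(i))$, which gives at most $4H$ groups. Within a group, $\alpha_t$ is
constant and the scores add up to the account $W_i$. This is at most $L+1$,
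because the row is played only while $W_i\le L$. As $x-4x^2\le\psi(x)$, the row
contributes at most $4H(L+1)\le8HL$ to $\Sigma$.

For the sparse rows, \eqref{eq:iterates} and $0\le\alpha_t\le1$ give
$\alpha_t(x_t-4x_t^2)\le\alpha_t\psi_3(x_t)\le\psi(\alpha_t\psi_2(x_t))$. By
(E3), their total contribution is at most
\[
 L+\sum_{t<m:\ i_t\text{ sparse}}
 \alpha_t\bigl[P_{i_t}\psi_2(\Delta_{i_t}v_t)+\beta_t\bigr].
\]
At the first play of row $i$ the bracket is at most one. At a later play, with
$n$ stored successors, the second inequality in (E2) for $f=\psi(\Delta_iv_t)$
bounds the bracket by their mean current score plus $k_iL/n$. The row is
unsettled, so that mean is at most $k_iL/n$. The bracket is thus at most
$2d_iL/n$, and the terms of row $i$ sum to at most $1+2d_iL^2$.

Altogether $\Sigma\le L+8L^2N$. With \eqref{eq:sigma-lower} and $S\le N$, this
gives $\theta m/2\le\theta KML+10L^2N$, that is, $m\le R<T$. So the run ends
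because some coordinate of $v$ reaches $1/16$.

\paragraph{Settled rows have large drift.}
Whenever row $i$ is settled, the current $v$ and $b_i$ satisfy
\begin{equation}\label{eq:settled}
 P_i\Delta_iv+\theta(1-b_i)>0 .
\end{equation}
If the stored successors settle it, this follows from the first inequality in
(E2) with $f=\Delta_iv$. If $W_i>L$, then (E1) shows that \eqref{eq:settled}
held at one of the plays recorded in $W_i$. Since that play, $v(s(i))$ has not
changed, the other coordinates have not decreased, and $b_i$ has not
increased. So \eqref{eq:settled} still holds.

A state is raised only when all its rows are settled. The raise lowers the
left side of \eqref{eq:settled} for those rows by at most $\theta$, and nothing
else ever lowers it. Therefore, at all times,
\begin{equation}\label{eq:invariant}
 P_i\Delta_iv\ge\theta(b_i-2)\qquad\text{whenever }v(s(i))>0 .
\end{equation}

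\paragraph{Every state has been raised.}
Let $v$ be the final potential, and suppose it vanishes somewhere. From the
state where $v=1/16$, some policy reaches $\{v=0\}$ in expected time at most
$D$. Until then, by \eqref{eq:invariant}, each step lowers $v$ by at most
$2\theta$ in conditional expectation. Optional stopping gives
$1/16\le2\theta D\le1/32$, a contradiction.

Thus \eqref{eq:invariant} holds for all rows. Each row was settled at some
time, so $n_i\ge1$. With $z=2v/\theta\in[0,8H]^S$ we get
$M/n_i\le2(b_i+1)\le6+P_i\Delta_iz$.\qed

\subsection{Collection: Proof of Lemma~\ref{lem:tours}}
Consider an auxiliary process that is placed at home after each tour. Its $2L$
tours are i.i.d., and it coincides with the real process if every tour ends at
home anyway. Apply Lemma~\ref{lem:run} to its $4L$ runs, viewing each return
run as the beginning of an uncut run. Except with probability $16\eta$, the
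conclusion holds for all of them. A run that plays every row visits home, so on
this event the two processes coincide.

On the same event $q_i\ge1$, and the potentials $z^\ell$ of the outward runs
give
\[
 \frac M{q_i}\le\sum_{\ell\le L}\frac M{n_i^\ell}
 \le6L+P_i\Delta_i\sum_{\ell\le L}z^\ell .
\]
Multiplying by $2L/M=\zeta/(8L)$ proves \eqref{eq:cover}, with a potential in
$[0,H\zeta]^S$.

If the last $L$ tours play row $i$ fewer than $q_i$ times, then each of
$n_i^1,\ldots,n_i^L$ strictly exceeds each of $n_i^{L+1},\ldots,n_i^{2L}$. At
most one set of $L$ indices can strictly dominate its complement in this way.
In the auxiliary process all $\binom{2L}L\ge2^L$ such sets are equally likely
to do so. A shortage in some row therefore has probability at most
$K2^{-L}\le\eta$, and a union bound finishes the proof.\qed

\subsection{Estimation: Proof of Lemma~\ref{lem:test}}
The conditioning fixes $q$, which we may assume positive. Generate the last
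$L$ tours from row streams, and define $\widehat P_i$ from the first $q_i$
entries of stream $i$, whether or not they are read. These empirical laws are
independent, and they are the ones the learner uses if the attempt is
supplied. It suffices to analyze the test applied to them.

\paragraph{(a) Soundness.}
Fix one of the $2|\Gamma|$ systems. For a state $s$ and a level
$\xi\in\mathcal V$, consider the vectors in $\mathcal V^S$ that equal $\xi$ at
$s$ and meet the requirements at all \emph{other} states. This set is closed
under maxima. Let $v^{s,\xi}$ be its greatest element, or zero if it is empty.
This vector is independent of the samples of the rows at $s$. By
Lemma~\ref{lem:conc}(a) and $|\Gamma|,|\mathcal V|\le M\le T$, except with
probability $2KT^2e^{-L}\le\eta$,
\begin{equation}\label{eq:loo}
 \widehat P_i\psi(\Delta_iv^{s(i),\xi})\le P_i\Delta_iv^{s(i),\xi}+L/q_i
 \qquad\text{for all systems, rows $i$ and levels $\xi$.}
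\end{equation}

Let $v$ be the greatest solution of a system. We claim that $v=v^{s,v(s)}$ for
every $s$. By definition $v\le v^{s,v(s)}$, with equality at $s$. By
\eqref{eq:monotone}, $v^{s,v(s)}$ then meets the requirement at $s$ as well. So
it is a solution, and hence equals $v$.

Comparing \eqref{eq:pass} with \eqref{eq:loo}, every row that passes at $v$
satisfies $P_i\Delta_iv+\lambda\rho_i\ge0$. Sum this inequality in expectation
along a trajectory that uses only passing rows. The increments of $v$
telescope, so the long-run average of $\rho$ is nonnegative from every initial
state. For the lower system this says $g^{\widehat\pi}(s)\ge g$ for all $s$.
For the upper system it applies to every policy and says $g^*\le g+\epsilon$.

\paragraph{(b) Acceptance.}
Choose $g\in\Gamma$ with $\epsilon/4\le g^*-g\le3\epsilon/4$, and set
\[
 (h,c_i)=\begin{cases}
 (h^*-\min h^*,\ r_i-g^*)&\text{for the lower system},\\
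 (\max h^*-h^*,\ g^*-r_i)&\text{for the upper system}.
 \end{cases}
\]
For the lower system consider the rows that attain the maximum in
\eqref{eq:bellman}; for the upper system consider all rows. In both cases
$0\le h\le B$, and the rows considered satisfy
\[
 P_i\Delta_ih\ge-c_i,\qquad|c_i|\le1,\qquad
 \lambda\rho_i\ge\lambda c_i+\lambda\epsilon/4=\lambda c_i+8\zeta .
\]
It suffices to find a vector at which they all pass. With $z$ from
\eqref{eq:cover}, put
\[
 w=\lambda h+z,\qquad u=w+4w^2,\qquad v=\zeta\lfloor u/\zeta\rfloor .
\]
These vectors do not depend on the streams. Since $\epsilon H\le B$, we have
$0\le w\le\lambda B+H\zeta\le2\lambda B=\epsilon/64$. Hence $0\le u\le1/16$,
$v\in\mathcal V^S$ and $|\Delta_iu|\le\frac98|\Delta_iw|$. Moreover,
\[
 \Delta_iu=\alpha\Delta_iw+4(\Delta_iw)^2,\qquad
 \alpha=1+8w(s(i))\in[1,1+\epsilon/8].
\]
As $3(9/8)^2<4$, \eqref{eq:iterates} gives
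$\psi_2(\Delta_iu)\ge\alpha\Delta_iw$. Apply the second inequality of
Lemma~\ref{lem:conc}(a) to $f=\psi(\Delta_iu)$. Except with probability
$2Ke^{-L}\le\eta$, every row considered in either system satisfies
\begin{align*}
 \widehat P_i\psi(\Delta_iu)
 &\ge\alpha P_i\Delta_iw-L/q_i\\
 &\ge\alpha(-\lambda c_i+2L/q_i-\zeta)-L/q_i
 \ \ge\ L/q_i-\lambda c_i-6\zeta .
\end{align*}
The last step uses $(\alpha-1)\lambda|c_i|\le\lambda\epsilon/8=4\zeta$ and
$1\le\alpha\le2$. Replacing $u$ by $v$ changes each increment by at most
$\zeta$, and so changes the left side by at most $2\zeta$. Adding
$\lambda\rho_i\ge\lambda c_i+8\zeta$ gives \eqref{eq:pass}.\qed

\subsection{Proof of the Main Theorem}\label{app:main}
Stage $j$ has at most $(j+1)^2$ attempts, and there
$\eta\le\delta\,2^{-6(j+1)}$. By Lemma~\ref{lem:test}(a), the probability of
ever returning a policy that is not $\epsilon$-optimal is at most
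$\delta\sum_{j\ge1}(j+1)^22^{-6(j+1)}<\delta/2$.

Let $H$ be the least power of two with $H\ge D$, and let $B$ be the least power
of two with $B\ge\max\{1,B_*,\epsilon H\}$. For this pair,
\eqref{eq:parameters} gives $R=O(L^3\Lambda)$ at every stage. Let $J$ be the
first stage at which $T>R$. Since $K\le\Lambda$, at this stage
\[
 2^J=O\bigl(\Lambda\log^3(\Lambda/\delta)\bigr),\qquad
 L=O\bigl(\log(\Lambda/\delta)\bigr).
\]
We have $H,B,M\le R<T$, so stage $J$ contains the attempt $(H,B)$. If the
learner reaches it, Lemmas~\ref{lem:tours} and~\ref{lem:test}(b) show that it
returns a policy there, except with probability $18\eta<\delta/2$.

Hence, with probability at least $1-\delta$, the learner returns an
$\epsilon$-optimal policy by the end of stage $J$. With $L$ taken at stage $J$,
its number of interactions is at most
\[
 \sum_{j\le J}(j+1)^2\cdot4L2^j\le8L^32^J=:T_*
 =O\bigl(\Lambda\log^6(\Lambda/\delta)\bigr).
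\]
Appendix~\ref{app:computation} bounds the bit operations in these stages.\qed

\section{Computational Complexity}\label{app:computation}
All arithmetic is exact, and successors are stored as histograms. A run has at
most $T$ transitions and $4HS\le4TS$ raises. Each takes $O(SA)$ operations on
counts and on multiples of $\theta^2$, all with $O(\log T)$ bits.

To solve a system, start from $v\equiv1/16$. While the requirement at some
state $s$ fails, lower $v(s)$ by $\zeta$; if $v(s)$ is already zero, report
that there is no solution. The vector $v$ always dominates every solution,
because by \eqref{eq:monotone} a solution below $v$ cannot agree with $v$ at a
failing state. So within $S|\mathcal V|\le ST$ steps the procedure finds the
greatest solution or correctly reports that none exists. Each step takes
$O(KS)$ operations on rationals with $O(L_{\rm in}+\log T)$ bits.

Increasing $g$ makes the lower system harder and the upper system easier. The
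test can therefore find the largest $g$ with a solvable lower system by
bisection, and check the upper system there. This takes
$O(\log|\Gamma|)=O(\log T)$ solves. An attempt thus costs
$T\,\mathrm{poly}(S,A,L_{\rm in},\log T)$ bit operations, and summing over the
stages up to $J$ gives the bound in Theorem~\ref{thm:main}.

\end{document}
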